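\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\dra{\dashrightarrow}
\def\one{\mathbf{1}}

\begin{document}

\title[]{Identifying Interference by Contagion from Equilibrium Data, With and Without Chain Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Chain graphs are used to model contagion when the outcomes are measured only once. Their causal interpretation assumes that the unobserved dynamics is a Gibbs sampler or a similar reversible process. We show that this assumption can be dropped when the units have treatments of their own. First, if a unified chain graph fits the equilibrium and the treatments satisfy a completeness condition, then intervening equals conditioning for every Markov contagion process that could have produced the data. Second, if no chain graph fits, then more can be learned. For binary outcomes on any connected network, the equilibrium distributions generically determine all the infection and recovery rates up to the unit of time, with no knowledge of the network, the form of the rates or the action of the treatments. The only exception is two units with binary treatments. Third, with six treatment levels the same holds when the infections are hidden and only noisy symptoms are seen. The interfering and non-interfering effects of any other cause are then identified separately.
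\end{abstract}

\section{Motivation}\label{sec:motivation}

When a disease passes back and forth between people, treating one of them changes the outcomes of the others. \citet{OV2014} call this interference by contagion. The process unfolds in time, but the data often contain one measurement per person. A common response is to regard the measurements as a draw from an equilibrium, and to model it with a Lauritzen-Wermuth-Frydenberg chain graph (LWF CG), see \citet{Shpitser2015}, \citet{OSL2020} and \citet{TFS2021}. \citet{Pena2018} pointed out that some causes should not interfere. He therefore added the directed edges of \citet{AMP2001} to LWF CGs, obtaining unified chain graphs (UCGs). His example concerns a mother and her child, with disease severities $D_i$, vaccine doses $V_i$, and genes $G_i$ that turn a person into a healthy carrier:
\begin{equation}\label{eq:example}
V_1 \ra D_1 - D_2 \la V_2, \qquad G_1 \dra D_1, \qquad G_2 \dra D_2 .
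\end{equation}
The vaccine acts on the infection and so protects the other person too. The gene only hides the symptoms.

The causal content of these models is a formula of \citet{LR2002}: The effect of holding some outcomes fixed is obtained by conditioning on them. They derive it for Gibbs samplers and reversible diffusions. \citet[Section 7]{Pena2018} extends it to UCGs, and the recent work of \citet{TSS2026} also defines interventions through a Gibbs sampler. However, an epidemic need not be a Gibbs sampler, and the formula can fail badly. If the mother infects the child but not conversely, then their outcomes are dependent, and yet curing the child does nothing for the mother. Three questions arise.
\begin{itemize}
\item If a CG fits the data, can its causal predictions be trusted?
\item If no CG fits, can the effects of contagion be learned at all without following people over time?
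\item If only symptoms are recorded, can the effect of a cause on the infection be separated from its effect on the symptoms?
\end{itemize}

We answer the three questions positively for Markov contagion processes in which the units have their own treatments. The reason is the same in each case. Changing the treatment of one unit changes the equilibrium but leaves the mechanisms of the other units intact, and so it gives new linear equations for those mechanisms. Most of the work lies in proving that there are enough equations.

Sections \ref{sec:preliminaries} and \ref{sec:processes} set up the problem. Section \ref{sec:fits} treats the first question. Sections \ref{sec:nofit} and \ref{sec:carriers} treat the other two and contain our main results, Theorems \ref{the:main} and \ref{the:hidden}. Section \ref{sec:discussion} compares them with earlier work and lists their limitations. Proofs are deferred to Appendix A.

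\section{Preliminaries}\label{sec:preliminaries}

A UCG $G$ has edges $-$, $\ra$ and $\dra$, and no semidirected cycle. Its chain components are the connected components of its undirected part. We fix one of them, $K=\{1,\ldots,n\}$ with $n \geq 2$, and call its nodes units. This loses nothing if, as in \citet{LR2002}, each component settles after its parents. The fathers $Fa(i)$, mothers $Mo(i)$ and neighbors $Ne(i)$ of $i$ are the nodes $j$ with $j \ra i$, $j \dra i$ and $j - i$, respectively. We write $Fa(K)$ and $Mo(K)$ for the unions over $i \in K$. In a UCG these two sets are disjoint, and their union is $Pa(K)$. An LWF CG is a UCG without mothers. For $U \subseteq Fa(K)$, let $Ch(U)$ be the set of units that have a father in $U$.

Each variable is real or has finitely many (at least two) states. We write $x$ for a value of $K$, $z$ for a value of $Pa(K)$, and $p_z$ for the distribution of $K$ given $z$. We assume that $p_z$ has a positive continuous density with respect to the product of Lebesgue and counting measures. The expectation of $f$ under $p_z$ is $\langle p_z,f \rangle$.

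We say that $p$ \emph{fits} $G$ if, for every unit $i$, the density $p_z(x_i | x_{K \setminus i})$ depends on $z$ only through $Fa(i) \cup Mo(K)$. This is part of property B2 of \citet{Pena2018}, and it is the only consequence of the global Markov property that we need.

A set $U \subseteq Fa(K)$ is \emph{complete} if the following holds for each value of $Pa(K) \setminus U$: Every bounded function of $x_{Ch(U)}$ that has mean zero for all values of $U$ is zero almost everywhere. This is the bounded form of the usual condition on nonparametric instruments \citep{NP2003}, and it is a property of $p$ alone. For instance, a father with a single binary child is complete if it affects the child for each value of the other parents. In a Gaussian UCG with precision matrix $\Omega$ for $K \cup Pa(K)$, the set $U$ is complete if $\Omega_{Ch(U),U}$ has full row rank, since $U$ then moves the mean of $Ch(U)$ freely.

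\section{Contagion Processes}\label{sec:processes}

A \emph{contagion process} is a continuous time Markov jump process in which one unit moves at a time. The \emph{mechanism} of unit $i$ is the operator
\[
L_{i,z} f(x) = \int \big[ f(y_i,x_{K \setminus i}) - f(x) \big] \, c_{i,z}(x,dy_i),
\]
where $c_{i,z}$ is a non-negative kernel whose total mass is bounded in $x$. Let $L_{A,z}=\sum_{i \in A} L_{i,z}$. The generator of the process is $L_{K,z}$. With finite state spaces, this is a continuous time Bayesian network \citep{NSK2002}.

The intervention $do(x_A)$ freezes the units in $A$ at $x_A$ and lets the others evolve under $L_{K \setminus A,z}$. We assume that the resulting process has at most one invariant distribution, for all $A$, $x_A$ and $z$, and we denote it by $p_z(\cdot | do(x_A))$. The formula discussed in Section \ref{sec:motivation} reads
\begin{equation}\label{eq:formula}
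p_z(x_{K \setminus A} | do(x_A)) = p_z(x_{K \setminus A} | x_A) \quad \text{for all $z$ and almost all $x_A$.}
\end{equation}

We say that a process \emph{generates} $p$ if every $p_z$ is invariant for $L_{K,z}$, and $L_{i,z}$ depends on $z$ only through $Fa(i) \cup Mo(K)$. The latter condition says that a father reaches the other units only through the outcomes of its children, which is the definition of interference by contagion. A mechanism may depend on the whole of $x$ in any way. If $p$ fits $G$, then it is generated by the Gibbs sampler, in which unit $i$ is redrawn from $p_z(x_i | x_{K \setminus i})$ at rate one.

A \emph{binary process} is the following special case. Each unit is susceptible ($x_i=0$) or infected ($x_i=1$), and it has a single parent $V_i \ra i$, its treatment, with levels $0,\ldots,m-1$ where $m \geq 2$. We write $v$ instead of $z$. In state $x$ and at level $t$, unit $i$ flips at rate $c_i(x,t)>0$. Let $x^i$, $x^{ij}$ and $x^S$ denote $x$ with the indicated coordinates flipped. The equilibria $p_v$ are then determined by
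\begin{equation}\label{eq:balance}
\sum_{i \in K} \big[ c_i(x^i,v_i) \, p_v(x^i) - c_i(x,v_i) \, p_v(x) \big] = 0 \quad \text{for all $x$ and $v$.}
\end{equation}
The family $(p_v)$ is what one learns from many independent groups whose treatments are randomized and whose outcomes are recorded once, in equilibrium.

\section{Causal Inference When a Chain Graph Fits}\label{sec:fits}

The first theorem is a converse to the construction of \citet{LR2002}. It starts from the independences and deduces Equation \ref{eq:formula}. Let $\one_A \in \mathbb{R}^K$ be the indicator vector of $A$.

\begin{theorem}\label{the:converse}
Let $p$ fit a UCG $G$, and let $A \subseteq K$.
\begin{itemize}
\item[(a)] If $\one_A$ is a linear combination of $\one_K$ and of vectors $\one_{Ch(U)}$ with $U$ complete, then Equation \ref{eq:formula} holds for every contagion process that generates $p$.
\item[(b)] If $Fa(i)=Fa(j)$ for some $i \in A$ and $j \in K \setminus A$, then Equation \ref{eq:formula} fails for some contagion process that generates $p$.
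\item[(c)] If every subset of $Fa(K)$ is complete, then exactly one of the two hypotheses above holds.
\end{itemize}
\end{theorem}

In particular, consider a Gaussian UCG in which every unit has a father of its own with a non-zero coefficient, as in Equation \ref{eq:example}. Then Equation \ref{eq:formula} holds for all $A$, however non-linear the mechanisms are. Part (c) applies, for instance, to finite distributions $p_z(x) \propto \psi(x) \prod_{F \in Fa(K)} h_F(x_{Ch(F)},z_F)$ such that the functions $h_F(\cdot,z_F)$ span all the functions of $x_{Ch(F)}$. For binary processes we get an exact description of the scope of CGs.

\begin{corollary}\label{cor:reversible}
Consider a binary process in which each $V_i$ affects the distribution of $x_i$, for every value of the other treatments. The following are equivalent: (i) The equilibria fit an LWF CG whose directed edges into $K$ are $V_i \ra i$. (ii) Equation \ref{eq:formula} holds for all $A$. (iii) The process is reversible for all $v$.
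\end{corollary}

The implication from (iii) to (i) is classical \citep[Chapter 9]{Kelly1979}. Its converse needs the treatments, because a single Markov random field can be the equilibrium of an irreversible local process \citep{GB2009}. The corollary turns an assumption about unobserved dynamics into conditional independences that can be tested.

Theorem \ref{the:converse} also restricts what a dashed edge can mean.

\begin{corollary}\label{cor:dashed}
Let $p$ fit a UCG $G$ that contains $M \dra i - j$, and let $\{i\}=Ch(U)$ with $U$ complete. If $p$ is generated by a process in which $M$ enters only the mechanism of $i$, then $M \ci_p K \setminus \{i\} \, | \, \{i\} \cup (Pa(K) \setminus \{M\})$. Thus $p$ is not faithful to $G$.
\end{corollary}

So the gene in Equation \ref{eq:example} cannot be understood as a change in the mechanism of its carrier's observed outcome. It can be understood as a change in how a hidden state is displayed. Indeed, subtracting from $K$ the part of its conditional mean that is due to the mothers turns a Gaussian UCG into an LWF CG. We return to hidden states in Section \ref{sec:carriers}.

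\section{Identifiability When No Chain Graph Fits}\label{sec:nofit}

We call a binary process $c$ \emph{identifiable} if every binary process $c'$ with the same equilibria $(p_v)$ is a constant multiple of $c$. The constant is the unit of time, which equilibrium data cannot reveal. The competitor $c'$ is unrestricted: Its rates are arbitrary positive functions of the whole state and of the unit's own treatment. Hence identifiability covers the contact network, the action of the treatments, and all the effects $p_v(\cdot | do(x_A))$.

Let $H$ be a connected undirected graph over $K$, the contact network. From now on, neighbors are taken in $H$. A \emph{model} for $H$ consists of a linear space $\mathcal{R}_i$ of functions on $\{0,1\}^K$ for each unit $i$, which contains
\[
x_i, \qquad 1-x_i, \qquad (1-x_i) x_j \text{ for all } j \in Ne(i).
\]
A binary process belongs to the model if $c_i(\cdot,t) \in \mathcal{R}_i$ for all $i$ and $t$. The smallest model is the susceptible-infected-susceptible (SIS) epidemic with infection from outside the group. Another example is the nonparametric model, where $\mathcal{R}_i$ contains all the functions of $x_i$ and $x_{Ne(i)}$.

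Choose a basis of each $\mathcal{R}_i$, and let $\mathbb{F}_0$ be the countable field generated by the values of the basis functions. A process in the model is \emph{generic} if its coordinates in these bases are algebraically independent over $\mathbb{F}_0$. Lebesgue almost every process in the model is generic. A generic process is irreversible (Lemma \ref{lem:generic}), so the three statements in Corollary \ref{cor:reversible} are false for it.

\begin{theorem}\label{the:main}
Consider any model for a connected graph with $n \geq 2$ units, and $m \geq 2$ treatment levels. If $(n,m) \neq (2,2)$, then every generic process is identifiable. If $n=m=2$, then for every generic process there is another binary process with the same equilibria and a different effect $p_v(x_j | do(x_i))$ for some $i$, $j$, $x_i$ and $v$.
\end{theorem}

Thus a trial of vaccine against placebo in mother-child pairs does not determine how much each infects the other, unless the form of the rates is known. A third family member or a third dose is enough.

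For binary treatments, genericity is needed only in $4n$ scalars. Let $f_i$ be a positive function of $x_{Ne(i)}$, the infection pressure on $i$, and consider the rates
\begin{equation}\label{eq:leaky}
c_i(x,t) = (1-x_i) \, \theta_{i,t} \, f_i(x) + x_i \, \gamma_{i,t}.
\end{equation}
For neighbors $i$ and $j$, let the relative risk $\rho_{ij}(x)$ be the value of $f_i$ with $x_j$ set to 1, divided by its value with $x_j$ set to 0. We call $f=(f_i)$ \emph{heterogeneous} if, for every $x$, the numbers $\rho_{ij}(x)$ over the ordered pairs of neighbors differ from each other and from 1.

\begin{theorem}\label{the:leaky}
Let $H$ be connected, $n \geq 3$ and $m=2$. For every heterogeneous $f$, the process in Equation \ref{eq:leaky} is identifiable for almost all $(\theta,\gamma) \in (0,\infty)^{4n}$.
\end{theorem}

By Kolmogorov's cycle criterion, this process is reversible exactly when $\rho_{ij}(x)=\rho_{ji}(x)$ for all neighbors and all $x$. So Corollary \ref{cor:reversible} and Theorem \ref{the:leaky} cover opposite cases. With symmetric relative risks a CG fits, and the effects are found by conditioning. With heterogeneous relative risks the effects are found by solving Equation \ref{eq:balance} for the rates.

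\section{Identifiability with Healthy Carriers}\label{sec:carriers}

Suppose now that the states are hidden. We observe symptoms $D_1,\ldots,D_n$, which may be discrete or continuous. Given $x$ and $v$ they are independent, and $D_i$ has distribution $R_i(x_i)$ with $R_i(0) \neq R_i(1)$. We call $R_i$ the \emph{readout} of unit $i$. It allows for healthy carriers and for false positives. The data determine only the mixtures
\[
q_v = \sum_x p_v(x) \, R_1(x_1) \otimes \cdots \otimes R_n(x_n).
\]

\begin{theorem}\label{the:hidden}
Consider any model for a connected graph with $n \geq 2$ units, and $m \geq 6$ treatment levels. Let $c$ be a generic process with arbitrary readouts $R$. Suppose that a binary process $c'$ with readouts $R'$ gives the same distributions $(q_v)$. Then, after exchanging the names of the two states of some units, $R'=R$ and $c'$ is a constant multiple of $c$.
\end{theorem}

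Now give each unit a further cause $G_i$ with finitely many values, and let both the rates and the readout of unit $i$ depend on $G_i$. Name the states by some convention, for instance that the infected state has the larger mean severity.

\begin{corollary}\label{cor:both}
If $m \geq 6$ and the process is generic for each value $g$ of $(G_1,\ldots,G_n)$, then the distributions of the symptoms given $v$ and $g$ determine all the readouts, and all the rates up to one common constant.
\end{corollary}

A cause that enters the rates plays the role of a father, and one that enters the readout plays the role of a mother. The corollary says that the data decide which role $G_i$ has. Genericity is required for each $g$ separately, so a gene with no effect on the rates is covered. So is a cause with both roles, which UCGs exclude, and its two effects are then identified separately.

\section{Discussion}\label{sec:discussion}

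We have shown that treatments assigned to individual units make contagion largely recoverable from equilibrium data. They force Equation \ref{eq:formula} when a CG fits, and they generically determine the whole process otherwise. \citet{Pena2018} asked for a way to represent interference and non-interference with discrete variables. Section \ref{sec:carriers} gives an identifiable one, although it is a model of mechanisms and not of conditional independences.

\citet{OSL2020} conjectured, with support from simulations, that slow and symmetric contagion is well approximated by a CG. Corollary \ref{cor:reversible} states which symmetry makes the CG exact in continuous time. It does not bound the error otherwise. \citet{CLC2021} identify effects under contagion in pairs where each person is infected at most once, so there is no equilibrium. The idea of using other units' covariates as instruments for peer effects is well known in linear static models \citep{BDF2009}.

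The closest identifiability results that we know concern diffusions observed in equilibrium, as in the models of \citet{LKS2024}. \citet{DHADH2023} treat linear drifts with a known graph. \citet{ZLAK2025} treat linear drifts, and a parametric non-linear class with small noise, under known shift interventions. \citet{Salehkaleybar2026} recovers linear drifts up to scale from hard interventions. Our results are for binary states. They need no parametric form, small noise or known graph, the treatments act in an unknown way, and the states may be hidden. Moment equations derived from the generator are used by \citet{HS1995}, and \citet{WLH2022} use flux balance to estimate reaction rates from snapshots. Proving a generic rank from one example is a standard device \citep{AMR2009}, and the counting in the proof of Theorem \ref{the:hidden} is in the spirit of \citet{Sontag2002}.

The results have limits. We assume a Markov process in equilibrium, no unmeasured exposure shared within a group, and replicated groups under all the treatment assignments. An identifiable $c$ can be estimated at the parametric rate by the least singular vector of the empirical version of Equation \ref{eq:balance}, but we have no bound on how the constant grows with $n$. Some processes are neither reversible nor covered by Section \ref{sec:nofit}, and for them the rank of Equation \ref{eq:balance} must be checked directly. We do not claim that six levels are necessary in Theorem \ref{the:hidden}. That theorem assumes that $V_i$ does not enter the readout, and we leave open whether this can be removed. We also leave open the extension of Theorem \ref{the:main} to more than two states, and to one observation of a single large network.

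\section*{Appendix A: Proofs}

We use twice the fact that a positive density is determined by its one-variable full conditionals \citep{Brook1964}.

\begin{proof}[Proof of Theorem \ref{the:converse}]
Fix $z$. For $A \subseteq K$, define a finite signed measure $\nu_A$ by $\nu_A(f)=\langle p_z, L_{A,z} f \rangle$ for bounded $f$. Then $\nu_A$ depends linearly on $\one_A$, and $\nu_K=0$. For bounded $g(x_A)$ and $f(x_{K \setminus A})$ we have $L_{K \setminus A,z}(gf)=g L_{K \setminus A,z} f$. Hence
\[
\nu_{K \setminus A}(gf) = \langle p_z, g \, \phi_f \rangle, \quad \text{where} \quad \phi_f(x_A) = E_{p_z} [ L_{K \setminus A,z} f \, | \, x_A ].
\]
The distribution $p_z(\cdot | x_A)$ is invariant for the frozen process if and only if $\phi_f(x_A)=0$ for the indicators $f$ of a countable generating algebra. Therefore, Equation \ref{eq:formula} holds if and only if $\nu_{K \setminus A}=0$ for all $z$, that is, if and only if $\nu_A=0$ for all $z$.

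(a) By linearity, it suffices to show that $\nu_A=0$ when $A=Ch(U)$ and $U$ is complete. No unit outside $A$ has a father in $U$. So neither the mechanisms nor the full conditionals of these units depend on $z_U$. It follows that $p_z(x_{K \setminus A} | x_A)$ and the bounded function $\phi_f$ do not depend on $z_U$. Since $L_{A,z} f=0$ for $f=f(x_{K \setminus A})$, we have $\langle p_z,\phi_f \rangle = \nu_K(f)=0$ for all $z_U$. Completeness gives $\phi_f=0$ almost everywhere. Hence $\nu_{K \setminus A}=0$ and $\nu_A=0$.

(b) The density $h(x)=p_z(x_i,x_j | x_{K \setminus \{i,j\}})$ depends on $z$ only through $Fa(i) \cup Mo(K)$. Choose disjoint sets $I_0,I_1$ of states of $i$, and disjoint sets $I'_0,I'_1$ of states of $j$. Take singletons for a finite variable and closed unit intervals for a real one. Let $\epsilon>0$ be the minimum of $h$ over the four cells $I_a \times I'_b$, with the other coordinates and $z$ fixed. Add to the Gibbs sampler the moves
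\[
I_0 \times I'_0 \ \longrightarrow \ I_1 \times I'_0 \ \longrightarrow \ I_1 \times I'_1 \ \longrightarrow \ I_0 \times I'_1 \ \longrightarrow \ I_0 \times I'_0 .
\]
Each has rate $\epsilon/h(x) \leq 1$, and redraws the changing coordinate uniformly in its new set. Under $p_z$, the added flows into and out of each cell have the same density $\epsilon \, p_z(x_{K \setminus \{i,j\}})$. So the new process generates $p$. The Gibbs moves make every frozen process irreducible, so invariant distributions are unique. Finally, $\nu_A=\nu_{\{i\}}$ is positive on $I_1 \times I'_0$, and so Equation \ref{eq:formula} fails.

(c) We have $\one_K - \one_{Ch(U)} = \prod_{F \in U} (\one_K - \one_{Ch(F)})$, with the product taken coordinatewise. So the span in (a) is the algebra of functions on $K$ generated by $\one_K$ and the vectors $\one_{Ch(F)}$. This algebra consists of the functions that agree at $i$ and $j$ whenever $Fa(i)=Fa(j)$.
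\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reversible}]
Each $\{V_i\}$ is complete, so (i) implies (ii) by Theorem \ref{the:converse}(a). For $A=K \setminus \{i\}$, Equation \ref{eq:formula} says that $p_v(x) c_i(x,v_i) = p_v(x^i) c_i(x^i,v_i)$. This is detailed balance, so (ii) implies (iii). Under detailed balance, $p_v(x)/p_v(x^i)$ depends on $v$ only through $v_i$, which is (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dashed}]
By Theorem \ref{the:converse}(a), $p_z(x_{K \setminus i} | x_i)$ is the unique invariant distribution of a process that does not involve $M$. This is the independence claimed. On the other hand, $i$ is a collider node in the route $M \dra i - j$. So this route is open given $\{i\} \cup (Pa(K) \setminus \{M\})$ under the criterion of \citet[Section 4]{Pena2018}.
\end{proof}

The remaining proofs concern binary processes, and they use three observations. First, for given equilibria, Equation \ref{eq:balance} is linear in the rates. Since positivity is an open condition, $c$ is identifiable if and only if the real solutions of this system form a line. Second, $p_v$ is a rational function of the rates, with rational coefficients and no poles at positive rates. So a minor of a matrix built from the equilibria and the rates is non-zero for every generic process as soon as it is non-zero for one process in the model. Third, let
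\[
u_{i,t}(x) = (1-2x_i) \, c_i(x,t).
\]
Applying the generator to $x_i$, and to $x_i x_j$ with $i \neq j$, gives
\begin{equation}\label{eq:moments}
\langle p_v, u_{i,v_i} \rangle = 0 \qquad \text{and} \qquad \langle p_v, \, x_j u_{i,v_i} + x_i u_{j,v_j} \rangle = 0 .
\end{equation}

\begin{lemma}\label{lem:generic}
A generic process has the following properties.
\begin{itemize}
\item[(i)] $\langle p_v, x_j u_{i,v_i} \rangle \neq 0$ for all neighbors $i,j$ and all $v$. In particular, it is irreversible.
\item[(ii)] If $m \geq 3$, then for all $i$ and $t$ the only functions that have mean zero under every $p_v$ with $v_i=t$ are the multiples of $u_{i,t}$.
\end{itemize}
\end{lemma}

\begin{proof}
For each claim it suffices to give one SIS process that satisfies it.

(i) Let $i$ flip at rate 1, and let $j$ have infection rate $1+x_i$ and recovery rate 1. Then $(x_i,x_j)$ is a Markov chain on a cycle of four states, and the expectation in question is the net flow along one edge. The net flow is the same along the four edges. It is not zero, since the products of the rates in the two directions around the cycle are 2 and 1.

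(ii) Let $i$ flip at rate 1, so that $u_{i,t}$ is $u=1-2x_i$. We add the other units one at a time, each adjacent to an earlier one, and no unit depends on a later one. The claim holds for $i$ alone. Suppose that it holds for the process on a set $C$, and add a unit $l$ with a neighbor $k \in C$.

At levels 0 and 1, let $l$ evolve independently of $C$, with two different equilibria. The functions of $(x_C,x_l)$ with mean zero under all the resulting distributions are the linear combinations of $u$ and $x_l u$. At level 2, let $l$ have infection rate $N(1+x_k)$ and recovery rate $N$. Apply the generator to $x_l u/(2+x_k)$, take expectations and divide by $N$. This gives
\[
\langle p_v, x_l u \rangle = \Big\langle p_v, \frac{1+x_k}{2+x_k} \, u \Big\rangle + O(1/N).
\]
The function on the right depends only on $x_C$ and is not a multiple of $u$. So its mean is free of $N$, and it is non-zero for some $v_C$ with $v_i=t$. For large $N$, therefore, only the multiples of $u$ remain.
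\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}]
Let $m \geq 3$, and let $c'$ have the same equilibria as $c$. Equation \ref{eq:moments} and Lemma \ref{lem:generic}(ii) give $u'_{i,t}=\kappa_{i,t} u_{i,t}$ for some constants $\kappa_{i,t}$. The second identity in Equation \ref{eq:moments}, for $c$ and for $c'$, then gives
\[
(\kappa_{i,v_i}-\kappa_{j,v_j}) \, \langle p_v, x_j u_{i,v_i} \rangle = 0 .
\]
By Lemma \ref{lem:generic}(i) and the connectedness of $H$, all the constants are equal.

Let $m=2$ and $n \geq 3$. Take $f_i(x)=1+\epsilon \sum_{j \in Ne(i)} s_{ij} x_j$ with distinct positive numbers $s_{ij}$. Then $\rho_{ij}(x)=1+\epsilon s_{ij}+O(\epsilon^2)$, so $f$ is heterogeneous for small $\epsilon>0$. Theorem \ref{the:leaky}, proved next, gives an identifiable SIS process. It belongs to the model, so every generic process is identifiable.

Let $n=m=2$. Equation \ref{eq:balance} has 16 unknowns and rank at most 12, because the four equations for each $v$ add up to zero. So some positive solution $c'$ is not a multiple of $c$. Suppose that $c'$ and $c$ have the same effects $p_v(x_j | do(x_i))$. These effects determine the ratio of the two rates on each edge of the square $\{0,1\}^2$. Hence, for each $v$, the process $c'$ multiplies both rates on each edge by one factor. The net flow is the same on the four edges under $c$, where it is non-zero by Lemma \ref{lem:generic}(i), and it is also the same on the four edges under $c'$. So the four factors are equal. Changing one treatment keeps two of them, so the factor does not depend on $v$ either. This is a contradiction.
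\end{proof}

\begin{proof}[Proof of Theorem \ref{the:leaky}]
Fix $f$. By rationality, it suffices to find one $(\theta,\gamma)$ for which the solutions of Equation \ref{eq:balance} form a line. We look among the processes in which the treatments almost force $x=v$.

\emph{Step 1: Rescaling.} Given $(\theta,\gamma)$, define
\[
(a_i(x),b_i(x)) =
\begin{cases}
(\theta_{i,0} f_i(x), \ \gamma_{i,0}) & \text{if } x_i=1,\\
(\gamma_{i,1}, \ \theta_{i,1} f_i(x)) & \text{if } x_i=0.
\end{cases}
\]
For positive numbers $\delta$ and $\tau_{i,t}$, consider the process
\begin{equation}\label{eq:coordinates}
c_i(x,1-x_i) = b_i(x), \qquad c_i(x^i,1-x_i) = \delta \, \tau_{i,1-x_i} \, a_i(x).
\end{equation}
It has the form of Equation \ref{eq:leaky}, with $\theta_{i,0}$ and $\gamma_{i,1}$ rescaled. Let $B=B(x,v)=\{i : x_i \neq v_i\}$, and define $w_v$ and $J_i$ by
\[
p_v(x) = p_v(v) \, w_v(x) \prod_{i \in B} \delta \tau_{i,v_i}, \qquad J_i(x,v) = a_i(x) w_v(x^i) - b_i(x) w_v(x) \quad (i \in B).
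\]
Then $w_v(v)=1$, and Equation \ref{eq:balance} becomes
\begin{equation}\label{eq:rescaled}
\sum_{i \in B} J_i(x,v) = \delta \sum_{k \notin B} \tau_{k,x_k} J_k(x^k,v).
\end{equation}
The equations with $x \neq v$ are a square linear system for $w_v$. At $\delta=0$ it is triangular and non-singular. So $w_v$ is continuous at $\delta=0$, where it does not depend on $\tau$ and satisfies
\begin{equation}\label{eq:recursion}
w_v(x) = \frac{\sum_{i \in B} b_i(x) \, r_i(x) \, w_v(x^i)}{\sum_{i \in B} b_i(x)}, \qquad r_i = a_i/b_i .
\end{equation}
In Steps 2 and 3, $w$ and $J$ denote the values at $\delta=0$.

For neighbors $i,j$ and any state $y$, we have $r_i(y)/r_i(y^j)=\rho_{ij}(y)^{s}$ and $r_j(y)/r_j(y^i)=\rho_{ji}(y)^{s}$, where $s=(2y_i-1)(2y_j-1)$. By heterogeneity, $r_i(y) r_j(y^i) \neq r_j(y) r_i(y^j)$. Equation \ref{eq:recursion} then gives the following fact.
\begin{itemize}
\item[($*$)] For $v=y^{ij}$, the value $w_v(y)$ is an average of these two different numbers with weights $b_i(y)$ and $b_j(y)$. In particular, $J_i(y,v)=-J_j(y,v) \neq 0$.
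\end{itemize}

\emph{Step 2: The leading order.} Let $e(x)=(a_i(x),b_i(x))_{i \in K} \in \mathbb{R}^{2n}$. Let $\Gamma_x$ be the linear map that sends $(a'_i,b'_i)_{i \in K}$ to the vector indexed by $v$ with entries
\[
\sum_{i \in B(x,v)} \big[ a'_i \, w_v(x^i) - b'_i \, w_v(x) \big].
\]
Its kernel contains $e(x)$. Conversely, the entry $v=x^i$ vanishes only if $(a'_i,b'_i)=\kappa_i (a_i(x),b_i(x))$ for some $\kappa_i$. By ($*$), the entry $v=x^{ij}$ for neighbors $i,j$ then vanishes only if $\kappa_i=\kappa_j$. As $H$ is connected, the kernel of $\Gamma_x$ is spanned by $e(x)$. This leaves one unknown scale for each state $x$.

\emph{Step 3: The next order.} Let $o_{x,k}$ be the vector indexed by $v$ whose entries are $J_k(x^k,v)$ if $v_k=x_k$, and zero otherwise. We claim that for every $x \neq (0,\ldots,0)$ there is a unit $k$ with $x_k=1$ such that $o_{x,k}$ is outside the image of $\Gamma_x$ for almost all $(\theta,\gamma)$. Since $\Gamma_x$ has constant rank, one value of $(\theta,\gamma)$ suffices.

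If some $k$ with $x_k=1$ has two neighbors, call them $i$ and $j$. Otherwise take any $k$ with $x_k=1$, let $i$ be its only neighbor, and let $j \neq k$ be another neighbor of $i$. Such a $j$ exists because $H$ is connected and $n \geq 3$. In this second case $x_i=0$, because $i$ has two neighbors. In both cases $i$ and $k$ are neighbors, and
\begin{equation}\label{eq:ratios}
b_i(x^{jk})/b_k(x^{jk}) \neq b_i(x^k)/b_k(x^k).
\end{equation}
To see this, flip $j$ in the state $x^k$ and put $s=1-2x_j$. In the first case, this multiplies $b_k$ by $\rho_{kj}(x^k)^s$, and it multiplies $b_i$ by 1 or by $\rho_{ij}(x^k)^s$. In the second case, it leaves $b_k$ unchanged and multiplies $b_i$ by $\rho_{ij}(x^k)^s$. The two factors differ by heterogeneity.

Next, $J_j(x,x^{ijk}) \neq 0$ for almost all $(\theta,\gamma)$. Indeed, write $\{i,k\}=\{l,l'\}$ with $l'$ a neighbor of $j$, and multiply $a_l$ and $b_l$ by a common factor that tends to zero. The values of $w$ stay bounded, and the term for $l$ disappears from Equation \ref{eq:recursion} unless $B=\{l\}$. Hence $J_j(x,x^{ijk})$ tends to $r_l(x^{jl'}) J_j(x,x^{jl'})$, which is non-zero by ($*$).

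From now on, consider only the entries $v=x^S$ with $\emptyset \neq S \subseteq \{i,j,k\}$. Suppose that a vector in the image of $\Gamma_x$ vanishes at all of these except possibly $x^{ij}$. As in Step 2, the entries $x^i$, $x^j$, $x^k$ and $x^{ik}$ give constants $\kappa_i=\kappa_k$ and $\kappa_j$. The entry $x^{ijk}$ gives $(\kappa_j-\kappa_i) J_j(x,x^{ijk})=0$. So $\kappa_j=\kappa_i$, and the entry $x^{ij}$ vanishes too.

Now multiply $\theta_{k,1}$ and $\gamma_{k,1}$ by $\sigma>0$. This multiplies $a_k(y)$ and $b_k(y)$ by $\sigma$ when $y_k=0$. It does not change $\Gamma_x$, which involves $a_k(y)$ and $b_k(y)$ only for $y_k=x_k=1$. The entries of $o_{x,k}$ become rational functions of $\sigma$. Those with $k \in S$ are zero. Those at $x^i$ and $x^j$ have denominators
\[
b_i(x^k)+\sigma b_k(x^k) \quad \text{and} \quad b_j(x^k)+\sigma b_k(x^k).
\]
The entry at $v=x^{ij}$ is $\sigma [a_k(x^k) w_v(x) - b_k(x^k) w_v(x^k)]$, where $w_v(x)$ is free of $\sigma$ and
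\[
w_v(x^k) = \frac{a_i(x^k) w_v(x^{ik}) + a_j(x^k) w_v(x^{jk}) + \sigma a_k(x^k) w_v(x)}{b_i(x^k)+b_j(x^k)+\sigma b_k(x^k)} .
\]
Here $w_v(x^{ik})$ has denominator $b_j(x^{ik})+\sigma b_k(x^{ik})$. By ($*$) for the neighbors $i$ and $k$, the term $w_v(x^{jk})$ has a simple pole at $\sigma^*=-b_i(x^{jk})/b_k(x^{jk})$. For almost all $(\theta,\gamma)$, none of the other four denominators vanishes at $\sigma^*$. For the first this is Equation \ref{eq:ratios}, and the other three involve $b_j$, which has a free factor of its own.

So, among the entries considered, the residue of $o_{x,k}$ at $\sigma^*$ is non-zero exactly at $x^{ij}$. If $o_{x,k}$ were in the image of $\Gamma_x$ for all $\sigma>0$, then this residue would satisfy all the linear relations that the image satisfies on those entries. We showed above that it does not. This proves the claim.

\emph{Step 4: Tying the scales together.} Fix $(\theta,\gamma)$ such that the claim holds for all $x \neq (0,\ldots,0)$. Let $c$ be the process in Equation \ref{eq:coordinates}, and let $c'$ be a real solution of Equation \ref{eq:balance} for the equilibria of $c$. Define $a'$ and $b'$ from $c'$ as in Equation \ref{eq:coordinates}, and write
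\[
(a'_i(x),b'_i(x))_{i \in K} = \lambda(x) e(x) + \delta \eta(x), \qquad \eta(x) \perp e(x).
\]
For $\delta>0$ this is an invertible linear change of unknowns. Take Equation \ref{eq:rescaled} for $c'$, subtract $\lambda(x)$ times the same equation for $c$, and divide by $\delta$. The result is a linear system in $(\lambda,\eta)$ whose coefficients are continuous at $\delta=0$, where it reads
\begin{equation}\label{eq:limit}
\Gamma_x \eta(x) = \sum_{k \in K} \tau_{k,x_k} \big[ \lambda(x^k)-\lambda(x) \big] \, o_{x,k} \quad \text{for all } x.
\end{equation}
Rank is lower semicontinuous. So it suffices to choose $\tau$ such that Equation \ref{eq:limit} forces $\lambda$ to be constant and $\eta$ to be zero, and then to take $\delta$ small.

For $x \neq (0,\ldots,0)$, Step 3 gives a linear form $\ell_x$ that vanishes on the image of $\Gamma_x$, with $\ell_x(o_{x,k}) \neq 0$ for some $k$ such that $x_k=1$. Let $k(x)$ be the smallest such $k$. Put $\tau_{k,1}=\epsilon^k$ and $\tau_{k,0}=\epsilon^{n+1}$. Apply $\ell_x$ to Equation \ref{eq:limit} and divide by $\epsilon^{k(x)} \ell_x(o_{x,k(x)})$. As $\epsilon \ra 0$, these equations for $\lambda$ tend to $\lambda(x^{k(x)})=\lambda(x)$. The state $x^{k(x)}$ has one infected unit fewer than $x$, so the limit system has only constant solutions. The same is then true for small $\epsilon>0$. Finally, a constant $\lambda$ gives $\Gamma_x \eta(x)=0$, and so $\eta=0$ by Step 2.
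\end{proof}

\begin{proof}[Proof of Theorem \ref{the:hidden}]
\emph{Step 1: Reduction to a change of basis.} The probability $p_v(x_i=1)$ is not constant in $v$. Otherwise, by Lemma \ref{lem:generic}(ii), the function $x_i$ minus a constant would be a multiple of $u_{j,0}$ for $j \neq i$, and the latter changes sign with $x_j$. So the marginal distribution of $D_i$ takes at least two values. They lie on the line through $R_i(0)$ and $R_i(1)$, and on the line through $R'_i(0)$ and $R'_i(1)$. The two lines therefore coincide, and $R_i(a)=\sum_b T_i(a,b) R'_i(b)$ for an invertible real $2 \times 2$ matrix $T_i$ with $T_i \one=\one$, where $\one=(1,1)^T$. The products $\bigotimes_i R'_i(x_i)$ are linearly independent. Hence the equilibria of $c'$ satisfy
\[
\langle p'_v, f \rangle = \langle p_v, T f \rangle, \qquad T=T_1 \otimes \cdots \otimes T_n .
\]
Equation \ref{eq:moments} for $c'$ and Lemma \ref{lem:generic}(ii) give $T u'_{i,t}=\kappa_{i,t} u_{i,t}$, with $\kappa_{i,t} \neq 0$ because $T$ is invertible.

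Let $E=\mathrm{diag}(0,1)$, which represents multiplication by a coordinate, and let $P_i=T_i E T_i^{-1}$ act on coordinate $i$. The eigenvalues of $P_i$ are 0 and 1, and $P_i \one=T_i (0,1)^T$ is not a multiple of $\one$. Fix neighbors $i$ and $j$. The second identity in Equation \ref{eq:moments} for $c'$ becomes
\begin{equation}\label{eq:pair}
\kappa_{i,v_i} \langle p_v, P_j u_{i,v_i} \rangle + \kappa_{j,v_j} \langle p_v, P_i u_{j,v_j} \rangle = 0 .
\end{equation}
We show that $P_j$ is diagonal.

\emph{Step 2: An identity in the rates.} The field $\mathbb{F}$ generated over $\mathbb{F}_0$ by the entries of $T_i$ and $T_j$ has transcendence degree at most four over $\mathbb{F}_0$. So a maximal set of coordinates of $c$ that is algebraically independent over $\mathbb{F}$ omits at most four coordinates. As $m \geq 6$, it contains all the coordinates, for all the units, of two levels. Call these levels 0 and 1.

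For $s,t \in \{0,1\}$, let $\alpha_{st}$ and $\beta_{st}$ be the first and second expectations in Equation \ref{eq:pair} when $v_i=s$, $v_j=t$ and the other units are at level 0. Since $\alpha_{st}=-(\kappa_{j,t}/\kappa_{i,s}) \beta_{st}$, we have
\begin{equation}\label{eq:cross}
\alpha_{00} \, \alpha_{11} \, \beta_{01} \, \beta_{10} = \alpha_{01} \, \alpha_{10} \, \beta_{00} \, \beta_{11}.
\end{equation}
Both sides are rational functions over $\mathbb{F}$ of the coordinates of levels 0 and 1. By algebraic independence, Equation \ref{eq:cross} holds for \emph{all} positive rates in the model, with $P_i$ and $P_j$ kept fixed.

\emph{Step 3: A special case.} Let $i$ have infection rate $r_{x_j}$ and recovery rate 1. Let $j$ have infection rate $\epsilon y_{x_i}$ and recovery rate $\epsilon$. Here $r=(r_0,r_1)$ and $y=(y_0,y_1)^T$ are arbitrary positive vectors, and these rates belong to the model. Define the row vectors $\mu_b=(1,r_b)/(1+r_b)$. By Equation \ref{eq:moments}, any limit of the distribution of $(x_i,x_j)$ as $\epsilon \ra 0$ gives mean zero to $u_i$, $x_j u_i$ and $u_j/\epsilon$. So it is proportional to the measure that equals $\mu_0$ on $x_j=0$ and $(\mu_0 y) \mu_1$ on $x_j=1$. Up to the common normalizing constant, the first expectation in Equation \ref{eq:pair} tends to
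\[
\alpha(r,y) = (r_1-r_0) \Big[ \frac{P_j(0,1)}{1+r_0} - \frac{P_j(1,0) \, \mu_0 y}{1+r_1} \Big],
\]
and the second one divided by $\epsilon$ tends to
\[
\beta(r,y) = \mu_0 (P_i - \chi I) y, \qquad \chi = \mu_1 P_i \one .
\]
Use vectors $r^s$ and $y^t$ at the levels $s$ and $t$. The normalizing constants and the powers of $\epsilon$ cancel in Equation \ref{eq:cross}. So it holds with $\alpha_{st}=\alpha(r^s,y^t)$ and $\beta_{st}=\beta(r^s,y^t)$. Being polynomial in $y^0$ and $y^1$, it holds for all real $y^0$ and $y^1$.

Suppose that $P_j$ is not diagonal. Since $P_i \one$ is not a multiple of $\one$, the number $\chi$ is a non-constant function of $r_1$. So we can choose a positive $r^0$ with distinct entries such that $\chi \notin \{0,1\}$ and $\mu_0$ is not a left eigenvector of $P_i$. Then $\mu_0$ and $\mu_0(P_i-\chi I)$ are linearly independent. Hence there is $y^0 \neq 0$ with $\beta_{00}=0$ and $\alpha_{00} \neq 0$. Equation \ref{eq:cross} now says that $\alpha_{11} \beta_{01} \beta_{10}$ vanishes identically in $(r^1,y^1)$.

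However, each of the three factors is a non-zero rational function. For $\alpha_{11}$, this is because $P_j$ is not diagonal. For $\beta_{01}$, it is because $\mu_0(P_i-\chi I) \neq 0$. For $\beta_{10}$, take $r^1_1=r^0_1$ and let $r^1_0$ vary. The vector $(P_i-\chi I) y^0$ is non-zero because $\chi$ is not an eigenvalue of $P_i$, so it is not orthogonal to every positive probability vector. This is a contradiction.

\emph{Step 4: Conclusion.} Every unit $j$ has a neighbor, so every $P_j$ is diagonal and equals $E$ or $I-E$. From $T_j E=P_j T_j$, the matrix $T_j$ is diagonal or antidiagonal. As $T_j \one=\one$, it is a permutation matrix. After renaming the states of $c'$ accordingly, $R'=R$ and $p'_v=p_v$ for all $v$. Theorem \ref{the:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:both}]
Take a second process with readouts that gives the same distributions. For each $g$, Theorem \ref{the:hidden} and the naming convention show that the readouts agree, and that the rates agree up to a constant $\kappa_g$. Changing $g_i$ leaves the rates of the other units unchanged in both processes, so it does not change $\kappa_g$. Hence $\kappa_g$ is the same for all $g$.
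\end{proof}

\end{document}
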